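\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times,natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ph}{\widehat{p}}
\newcommand{\ind}{\mathbf{1}}

\title{Logarithmic Supply Suffices for Private Stable Matching\\ and for Learning Market-Clearing Prices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how large a market must be before its clearing prices stop depending on any one participant. The leading example is school choice, where the prices are the admission cutoffs of a stable matching. If the cutoffs are to be published with differential privacy, some seats must be left empty. The best bound we know of \citep{KMRW} is about $\sqrt m/\eps$ seats at each of $m$ schools. We ask whether the number of schools has to enter polynomially.

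We show that it does not. Deferred acceptance, run with a fresh noisy capacity at each of $J$ cutoff levels, is $(\eps,\delta)$-private for arbitrary preferences. With probability $1-\beta$ it wastes $O(\eps^{-1}\log(1/\delta)\log(mJ/\beta))$ seats per school, which is optimal up to logarithmic factors. The result extends to every market with substitutes and bundles of bounded size. For unit demand we also obtain pure privacy, and we show that \emph{any} prices that clear a random sample cause little over-demand in the population once supplies are logarithmic. The earlier guarantee \citep{HMRRV} needed supplies linear in $m$. All three results rest on an ``absorbing market'', modeled on the absorbing MDP of \citet{AKY}.
\end{abstract}

\section{Introduction}

Can a market post the prices that clear it without revealing who took part? School districts and university systems face this question whenever they publish admission cutoffs, which play the role of prices in a stable matching \citep{GS,AL}. One student can set off a chain of moves that changes the cutoff of every school, and exact cutoffs cannot be differentially private \citep{DMNS}. Some seats have to stay empty, and we would like to know how many. We work in the billboard model of \citet{HHRRW}, in which only prices are published and each participant computes her own assignment from them.

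The natural algorithm is to run deferred acceptance with noise. \citet{KMRW} did so by keeping a private enrollment counter at each school. A student may hold a seat at each of the $m$ schools in turn, so she enters $m$ counters, and the noise is of order $\sqrt m/\eps$. They avoid this factor only when preference lists are short. To our knowledge it has remained open whether the factor is needed.

A similar factor appears in a statistical version of the question. Suppose that prices are fitted to this year's buyers and posted for next year's. \citet{HMRRV} showed that no good is then over-demanded by much, provided that its supply is at least linear in the number of goods. There the factor comes from uniform convergence over all price vectors.

\citet{AKY} met the same obstacle in reinforcement learning, where uniform convergence over value functions costs a factor of the number of states. They removed it by making one state absorbing and assigning it a scalar value $u$. The solution of the modified problem does not depend on the randomness at that state, and for the right $u$ it equals the original solution. The construction has since been used widely for Markov decision processes (see e.g.\ \citealp{CY,YW,ZC}). We carry it over to markets, where it removes both polynomial factors.

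\subsection{Our Contributions}

Table~\ref{tab} compares our bounds with earlier ones. Here $\alpha$ is a relative error: the fraction of seats left empty, of welfare lost, or of excess demand.

Our main result is a private algorithm for clearing any market with substitutes. For stable matching it needs capacities $\widetilde O(1/(\alpha\eps))$, and we give a lower bound that matches up to logarithmic factors. With pure privacy, capacities $\widetilde O(1/(\alpha^2\eps))$ suffice. The same bounds hold for maximum-weight matching, where the private auction of \citet{HHRRW} needs supply $\widetilde O(1/(\alpha^3\eps))$. Welfare can also be optimized privately by convex programming \citep{HHRW,HZ}. Those methods average the demands at many price vectors, which does not preserve stability.

Our other result concerns prices fitted to a sample, with no noise added. For unit-demand buyers, supply $\widetilde O(1/\alpha^2)$ keeps the expected demand for every good below $1+\alpha$ times its supply, whichever clearing prices are chosen. The bounds of \citet{HMRRV} hold for all price vectors and extend to more general valuations. Ours uses the fact that the prices clear the sample.

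Several ingredients are borrowed. Drawing fresh noise for every test, and bounding the privacy loss by a sum of stopping probabilities, goes back to \citet{GLMRT} and \citet{KMS}. Those analyses charge a participant for each successful test in which she is counted. In our setting that can happen at all $m$ schools, and the new step is to charge her only for tests that could have stopped the whole market. The passage from one-sided to pure privacy by subsampling is due to \citet{GKKMS}. Lemma~\ref{lem:russo} is a formula of Margulis--Russo type, and Lemma~\ref{lem:indep} is a discrete form of the stopping-set property of Poisson processes.

\begin{table}[t]
\centering
\small
\begin{tabular}{|l|c|c|c|}
\hline
\textbf{Task} & \textbf{Supply per good} & \textbf{Privacy} & \textbf{References}\\ \hline
Stable matching & $\sqrt m/(\alpha\eps)$ & approximate & \citet{KMRW}\\ \hline
Maximum-weight matching & $1/(\alpha^3\eps)$ & pure & \citet{HHRRW}\\ \hline
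General packing & $\sqrt m/(\alpha\eps)$ & approximate & \citet{HZ}\\ \hline
Stable or maximum-weight matching & $1/(\alpha\eps)$ & approximate & Theorem~\ref{thm:main}\\ \hline
Stable or maximum-weight matching & $1/(\alpha^2\eps)$ & pure & Theorem~\ref{thm:pure}\\ \hline\hline
Over-demand out of sample & $m/\alpha^2$ & none & \citet{HMRRV}\\ \hline
Over-demand out of sample & $1/\alpha^2$ & none & Theorem~\ref{thm:sample}\\ \hline
\end{tabular}
\caption{Supply that suffices for relative error $\alpha$ with $m$ goods. Logarithmic factors are omitted. All rows except the third concern unit demand.}
\label{tab}
\end{table}

\section{Setting}

\paragraph{Markets with Substitutes}
There are $m$ goods with supplies $s_1,\dots,s_m\ge0$. A price vector is a point $p\in\{0,\dots,J\}^m$, and vectors are compared coordinatewise. An \emph{agent} is a demand function $x$ that maps price vectors to $[0,1]^m$. We require $\|x(p)\|_1\le k$ for a known $k\ge1$, together with the substitutes condition
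\begin{equation}\label{eq:S}
p\le p' \ \text{ and }\ p_j=p'_j\quad\Longrightarrow\quad x_j(p)\le x_j(p').
\end{equation}
A market consists of $n$ agents $x^1,\dots,x^n$. Its total demand $D=\sum_i x^i$ also satisfies \eqref{eq:S}. An agent has \emph{unit demand} if $x(p)$ is always $0$ or a basis vector $e_j$, and $x(p)=0$ implies $x(p')=0$ for all $p'\ge p$.

We say that $p$ \emph{clears within $E$} if, for every good $j$,
\[
D_j(p)\le s_j,\qquad\text{and}\qquad D_j(p)\ge s_j-E\ \text{ unless } p_j=0 .
\]
When $E=0$, it \emph{clears exactly}. Such prices need not exist if many agents are tied. We call a market \emph{fine} if $D_j(p)=0$ whenever $p_j=J$, and $\sum_i\big(x^i_j(p-e_j)-x^i_j(p)\big)_+\le1$ whenever $p_j\ge 1$. Fineness is used only for accuracy. Privacy will hold for all markets.

\paragraph{School Choice}
Each school gives the students distinct scores in $\{0,\dots,J-1\}$. At cutoffs $p$, a student attends her favorite acceptable school among those $j$ where her score is at least $p_j$. This is a fine unit-demand market.

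If $p$ clears within $E$, the resulting matching is \emph{stable within $E$}, which is the notion of approximate stability in \citet{KMRW}. This means that capacities are respected and nobody attends an unacceptable school. It also means that if a student prefers school $j$ to her assignment, then $j$ has at least $s_j-E$ students, all with higher scores than hers. Conversely, every stable matching arises from exactly clearing cutoffs: take the lowest admitted score at full schools and $0$ elsewhere.

\paragraph{Privacy}
Two markets are neighbors if they differ in one agent. In school choice, both her preferences and her scores may change. An algorithm is \emph{$(\eps,\delta)$-private} if its output laws $P,P'$ on any two neighbors satisfy $P(A)\le e^\eps P'(A)+\delta$ for all events $A$. The case $\delta=0$ is pure privacy. An assignment is \emph{jointly private} if, for each $i$, the assignments of the other agents are private with respect to changes of agent $i$. If $p$ is computed privately and each agent takes $x^i(p)$, the assignment is jointly private by post-processing.

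\paragraph{Descending Prices}
A \emph{position} is a pair $q=(j,u)$ with $j\in[m]$ and $u\in[J]$. Suppose each position has a real threshold $\theta_{j,u}$, and put $\theta_{j,0}=-\infty$. Good $j$ is \emph{content} at $p$ if $D_j(p)\ge\theta_{j,p_j}$. The \emph{descent} starts at $p=(J,\dots,J)$. While some good is not content, it lowers the price of such a good by one. It outputs only the final vector, which we call $\ph$. With $\theta_{j,u}=s_j$, this is school-proposing deferred acceptance.

The \emph{noisy descent} with parameters $\lambda,b>0$ uses the thresholds
\[
\theta_{j,u}=s_j-b-1+\xi_{j,u},\qquad \Pr(\xi_{j,u}\le z)=\frac1{1+e^{-\lambda z}},
\]
where the logistic variables $\xi_{j,u}$ are independent.

\section{Main results}

The difficulty is that the trajectory of the descent says much more about an agent than its endpoint does. A student can be counted in many tests at every school she passes through, and an analysis by composition pays for all of those schools. Yet if her presence makes a school content and she later leaves, the school resumes its descent and her visit leaves no trace in the output. Our analysis therefore works with the endpoint directly.

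\begin{theorem}\label{thm:main}
Let $\eps,\delta,\beta\in(0,1]$, and set
\[
\lambda=\frac{\eps}{7k\log(4/\delta)},\qquad b=\frac{\log(2mJ/\beta)}{\lambda}.
\]
The noisy descent is $(\eps,\delta)$-private. On any fine market, with probability at least $1-\beta$, its output $\ph$ clears within
\[
E=1+\frac{14\,k\,\log(4/\delta)\,\log(2mJ/\beta)}{\eps},
\]
and $\ph\ge p$ for every $p$ that clears exactly.
\end{theorem}

For school choice $k=1$, so capacities $E/\alpha=\widetilde O(1/(\alpha\eps))$ suffice. The last assertion gives the \emph{school-dominance} guarantee of \citet{KMRW}. Relative to any stable matching, the students that school $j$ loses score below $\ph_j$, and those it gains score at least $\ph_j$. The algorithm takes at most $mJ$ steps, each requiring one evaluation of $D$.

When $\beta$ and $\delta/\eps$ are polynomially small in $mJ$, the value of $E$ for $k=1$ is optimal up to the factor $\log(4/\delta)$. This holds even among algorithms that do not publish cutoffs.

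\begin{proposition}\label{prop:lower}
Let $E\ge0$ and $s\ge E+2$ be integers. Consider one school of capacity $s$, and $s+1$ students. If a jointly $(\eps,\delta)$-private algorithm returns, on every input, a matching that is stable within $E$ with probability at least $1-\beta$, then
\[
E+2\ \ge\ \frac1\eps\log\frac{1-\beta}{\beta+\delta/\eps}.
\]
\end{proposition}

We turn to prices fitted to a sample. The next theorem places no restriction on how the clearing prices are computed.

\begin{theorem}\label{thm:sample}
Draw $n$ unit-demand agents independently from any distribution. Let $\bar D(p)=\E D(p)$ be the expected demand of such a sample at a fixed $p$, and let $L=\log(12nmJ/\beta)$. With probability at least $1-\beta$, every $p$ that clears the sample exactly satisfies
\[
\bar D_j(p)\le\big(\sqrt{s_j}+\sqrt{2L}\big)^2\qquad\text{for all }j .
\]
On the same event, the descent with $\theta_{j,u}=s_j$ satisfies $\big|\sqrt{\bar D_j(\ph)}-\sqrt{D_j(\ph)}\big|\le\sqrt{2L}$ for all $j$.
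\end{theorem}

For $\alpha\le1$, every good with $s_j\ge16L/\alpha^2$ therefore has $\bar D_j(p)\le(1+\alpha)s_j$. In school choice this applies to all stable matchings of the sample at once. Combining the ideas behind the two theorems gives pure privacy.

\begin{theorem}\label{thm:pure}
Let $\eps,\beta\in(0,1]$ and $L=\log(8mJ/\beta)$. There is an $(\eps,0)$-private algorithm for unit-demand markets, taking at most $mJ$ steps, with the following guarantee. On any fine market, with probability at least $1-\beta$, its output satisfies for every $j$
\[
D_j(\ph)\le s_j,\qquad\text{and}\qquad D_j(\ph)\ge s_j-21\sqrt{s_jL/\eps}\ \text{ unless }\ph_j=0 .
\]
\end{theorem}

Both private algorithms also apply when the goal is welfare.

\begin{corollary}\label{cor:welfare}
Suppose that $n$ buyers each want one good and have private values $v_{ij}\in[0,1]$. Let $\mathrm{OPT}$ be the largest total value of a feasible assignment. A jointly $(\eps,\delta)$-private polynomial-time algorithm finds, with probability at least $1-\beta$, a feasible assignment of value at least $(1-\alpha)\mathrm{OPT}-1/n$, provided that every supply is at least
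\[
\frac{C\log(4/\delta)\log(2nm/\beta)}{\alpha\eps}\quad\text{if }\delta>0,\qquad\text{or}\qquad \frac{C\log(2nm/\beta)}{\alpha^2\eps}\quad\text{if }\delta=0,
\]
where $C$ is an absolute constant.
\end{corollary}

\section{Analysis}

We first record two elementary properties of the descent. We then define the absorbing market and use it to measure the influence of one agent. The proofs of the main results follow.

\paragraph{Additional Notation}
Let $\cF$ be the set of price vectors at which every good is content. We write $\cF(\theta)$ and $\ph(\theta)$ when the thresholds vary. In the noisy descent, $F_j$ denotes the common distribution function of $\theta_{j,1},\dots,\theta_{j,J}$. It satisfies $F_j'=\lambda F_j(1-F_j)$.

\subsection{Basic properties of the descent}

The first lemma is the familiar fixed-point description of deferred acceptance (see e.g.\ \citealp{HM}). It needs no relation between the thresholds at different levels.

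\begin{lemma}[Order independence]\label{lem:greatest}
If $D$ satisfies \eqref{eq:S}, then the descent stops within $mJ$ steps at the greatest element of $\cF$, whatever the order of its steps.
\end{lemma}

\begin{proof}
A good with price $0$ is content, so the descent stops within $mJ$ steps at a point of $\cF$. Let $p'\in\cF$. We claim that the current vector $p$ always satisfies $p\ge p'$. This holds initially. If $p\ge p'$ and $p_j=p'_j$, then $D_j(p)\ge D_j(p')\ge\theta_{j,p_j}$. So good $j$ is content and its price is not lowered.
\end{proof}

\begin{lemma}[Accuracy]\label{lem:accuracy}
In the noisy descent, with probability at least $1-2mJe^{-\lambda b}$, every position satisfies
\[
s_j-2b-1\le\theta_{j,u}\le s_j-1.
\]
If this holds and the market is fine, then $\ph$ clears within $2b+1$, and $\ph\ge p$ for every exactly clearing $p$.
\end{lemma}

\begin{proof}
The first claim follows from $\Pr(|\xi_{j,u}|>b)\le2e^{-\lambda b}$ and a union bound. The demand for $j$ starts at $0$, and by \eqref{eq:S} it does not rise when another price falls. The price of $j$ falls only when $D_j<s_j-1$, and $D_j$ then rises by at most one. Hence $D_j(\ph)\le s_j$. If $\ph_j>0$, then $D_j(\ph)\ge\theta_{j,\ph_j}\ge s_j-2b-1$. Finally, an exactly clearing $p$ lies in $\cF$, so $p\le\ph$ by Lemma~\ref{lem:greatest}.
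\end{proof}

\subsection{A $j$-absorbing market}

Fix a good $j$ and a level $u\in\{0,\dots,J\}$. In the \emph{$(j,u)$-absorbing market}, good $j$ keeps the price $u$ and takes in everyone who asks for it. The other goods descend from $J$ as before. The proof of Lemma~\ref{lem:greatest} shows that this process ends at the greatest element of
\[
\cF_{j,u}=\{p:\ p_j=u\text{ and every good }l\ne j\text{ is content at }p\}.
\]
We call that element $p^{j,u}$, and we let $d_{j,u}=D_j(p^{j,u})$ be the demand that $j$ absorbs. For a position $q=(j,u)$ we also write $p^q$ and $d_q$.

Neither $p^{j,u}$ nor $d_{j,u}$ depends on any threshold of good $j$. As in \citet{AKY}, the right value of the scalar $u$ recovers the original solution.

\begin{lemma}\label{lem:absorb}
If $D$ satisfies \eqref{eq:S}, then for every good $j$,
\[
\ph_j=\max\{u:\ \theta_{j,u}\le d_{j,u}\}\qquad\text{and}\qquad \ph=p^{j,\ph_j}.
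\]
\end{lemma}

\begin{proof}
If $\theta_{j,u}\le d_{j,u}$, then $p^{j,u}\in\cF$. Hence $p^{j,u}\le\ph$, and in particular $u\le\ph_j$. Now take $u=\ph_j$. Then $\ph\in\cF_{j,u}$, so $\ph\le p^{j,u}$. By \eqref{eq:S}, $d_{j,u}\ge D_j(\ph)\ge\theta_{j,u}$. The first observation now gives $p^{j,u}\le\ph$.
\end{proof}

Thus each good sees the rest of the market as a sequence of numbers $d_{j,J},d_{j,J-1},\dots$ that is independent of its own noise. This lets us compute the effect of adding one agent $x$. Define her \emph{exposure} in a given market as
\begin{equation}\label{eq:N}
N=\sum_{j}\ \sum_{u>\ph_j} x_j(p^{j,u})\,F_j(d_{j,u}).
\end{equation}
The sum runs over the positions that the descent passed. Each contributes the probability that the market would have stopped there, weighted by her demand for that good in the corresponding absorbing market.

\begin{lemma}[Influence of one agent]\label{lem:russo}
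Let $D$ satisfy \eqref{eq:S}, let $x$ be an agent, and let $A$ be a set of price vectors. Let $g(t)$ be the probability that the noisy descent on demand $D+tx$ ends in $A$. Then $g$ is continuous on $[0,1]$ and differentiable on $(0,1)$, and
\[
-\lambda\,\E\big[\ind_A(\ph)\,N\big]\ \le\ g'(t)\ \le\ \lambda k\,g(t),
\]
where $\ph$ and $N$ refer to the demand $D+tx$.
\end{lemma}

\begin{proof}
We give the agent a separate weight at each position. For $\mathbf t\in[0,1]^{mJ}$, put
\[
D^{\mathbf t}_j(p)=D_j(p)+t_{j,p_j}\,x_j(p).
\]
The weights at level $0$ play no role and may be set to zero. This function satisfies \eqref{eq:S}, because that condition only compares vectors with the same $p_j$. Let $G(\mathbf t)$ be the probability that the noisy descent on $D^{\mathbf t}$ ends in $A$, so that $g(t)=G(t,\dots,t)$.

Fix a position $q=(j,u)$ and condition on all thresholds except $\theta_q$. This determines every $p^{j,v}$. Let $I$ indicate that $\theta_{j,v}>d_{j,v}$ for all $v>u$. Let $p^-=p^{j,v}$ for the largest $v<u$ with $\theta_{j,v}\le d_{j,v}$. None of $I$, $p^q$ and $p^-$ depends on $t_q$.

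By Lemma~\ref{lem:absorb}, if $I=0$ then the output depends on neither $\theta_q$ nor $t_q$. If $I=1$, the output is $p^q$ with probability $F_j(d_q)$ and is $p^-$ otherwise. Since $\partial d_q/\partial t_q=x_j(p^q)$, and the derivative of $F_j$ is bounded,
\begin{align*}
\frac{\partial G}{\partial t_q}
&=\lambda\,\E\Big[I\,x_j(p^q)\,F_j(d_q)\big(1-F_j(d_q)\big)\big(\ind_A(p^q)-\ind_A(p^-)\big)\Big]\\
&=\lambda\,\E\Big[\ind_A(\ph)\,x_j(p^q)\Big(\ind\{\ph_j=u\}\big(1-F_j(d_q)\big)-\ind\{\ph_j<u\}F_j(d_q)\Big)\Big].
\end{align*}
The second line uses that the events $\ph_j=u$ and $\ph_j<u$ have conditional probabilities $IF_j(d_q)$ and $I(1-F_j(d_q))$.

For a fixed $\mathbf t$, almost surely no threshold equals any of the finitely many values of $D^{\mathbf t}$. On that event all the price vectors and indicators above are constant near $\mathbf t$. By bounded convergence, $G$ and its partial derivatives are continuous, so $g'(t)=\sum_q\partial G/\partial t_q$. In this sum the negative terms add up to $N$. The positive terms have $p^q=\ph$, so they add up to a number between $0$ and $\|x(\ph)\|_1\le k$.
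\end{proof}

The exposure has up to $mJ$ terms, and the agent may contribute at every good. The main result of this section is that the exposure is nevertheless of order $k$, with exponential tails.

\begin{proposition}\label{prop:tail}
For any $D$ satisfying \eqref{eq:S} and any agent $x$, we have $\E\, e^{N/(3k)}\le2$.
\end{proposition}

\begin{proof}
Let $\theta'$ be an independent copy of $\theta$. For a position $q=(j,u)$, define
\[
w_q(\theta,\theta')=x_j\big(p^q(\theta)\big)\,\ind\{u>\ph_j(\theta)\}\,\ind\{\theta'_q\le d_q(\theta)\}\ \in[0,1].
\]
With $W=\sum_qw_q$, we have $N=\E[W\mid\theta]$. We will show that for every $r\ge0$,
\begin{equation}\label{eq:moments}
\E\sum_{|Q|=r}\ \prod_{q\in Q}w_q(\theta,\theta')\ \le\ k^r,
\end{equation}
where $Q$ ranges over sets of positions. Expanding the product then gives
\[
\E\prod_q\Big(1+\frac{w_q}{2k}\Big)\le\sum_{r\ge0}2^{-r}=2.
\]
Since $1+y\ge e^{2y/3}$ on $[0,1/2]$, it follows that $\E e^{W/(3k)}\le2$. Jensen's inequality yields the proposition.

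To prove \eqref{eq:moments}, let $\sigma_Q$ be the map that exchanges $\theta_q$ and $\theta'_q$ for all $q\in Q$. It preserves the law of $(\theta,\theta')$. So the left side of \eqref{eq:moments} equals $\E S_r$, where
\[
S_r(\theta,\theta')=\sum_{|Q|=r}\ \prod_{q\in Q}w_q\big(\sigma_Q(\theta,\theta')\big).
\]
We show by induction that $S_r\le k^r$ at every point. We have $S_0=1$.

Fix $(\theta,\theta')$ and a nonempty set $Q$ whose product is nonzero. Write $(\eta,\eta')=\sigma_Q(\theta,\theta')$. For $q=(j,u)\in Q$ we have $u>\ph_j(\eta)$, so the definition of $w_q$ and Lemma~\ref{lem:absorb} give
\[
\theta_q=\eta'_q\le d_q(\eta)<\eta_q .
\]
Outside $Q$ the arrays $\theta$ and $\eta$ agree. Hence $\theta\le\eta$.

Consider the vector $p^q(\eta)$ for $q=(j,u)\in Q$. Every good other than $j$ is content there under $\eta$, and therefore under $\theta$. Good $j$ is content there under $\theta$, because $\theta_q\le d_q(\eta)$. By Lemma~\ref{lem:greatest},
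\begin{equation}\label{eq:dominate}
p^q(\eta)\le\ph(\theta)\qquad\text{for all }q\in Q .
\end{equation}
In particular $\ph_j(\theta)\ge u>\ph_j(\eta)$, so $\ph(\theta)\notin\cF(\eta)$. Some good $l$ is therefore content at $\ph(\theta)$ under $\theta$ but not under $\eta$. The two arrays must differ at the position $q_l=(l,\ph_l(\theta))$, so $q_l\in Q$. The vectors $p^{q_l}(\eta)$ and $\ph(\theta)$ agree in coordinate $l$. Thus \eqref{eq:dominate} and \eqref{eq:S} give
\[
w_{q_l}(\eta,\eta')\le x_l\big(p^{q_l}(\eta)\big)\le x_l\big(\ph(\theta)\big).
\]

We have shown that every contributing set $Q$ contains one of the positions $q_l$, with weight at most $x_l(\ph(\theta))$. These positions depend on $\theta$ alone. Write $Q=Q'\cup\{q_l\}$ with $q_l\notin Q'$, so that $\sigma_Q=\sigma_{Q'}\circ\sigma_{\{q_l\}}$. Summing over $Q'$ and $l$ gives
\[
S_r(\theta,\theta')\ \le\sum_{l:\ \ph_l(\theta)>0}x_l\big(\ph(\theta)\big)\;S_{r-1}\big(\sigma_{\{q_l\}}(\theta,\theta')\big)\ \le\ k\cdot k^{r-1}.\qedhere
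\]
\end{proof}

So far we have used that $p^{j,u}$ ignores the noise of good $j$. With unit demand it also ignores the agents whom $j$ absorbs. A union bound over the scalar $u$ can then replace uniform convergence over price vectors. There are finitely many unit-demand functions, which we call \emph{types}.

\begin{lemma}\label{lem:indep}
Fix the thresholds and $L>0$. Suppose that the numbers of agents of the different types are independent, and are either all Poisson or all binomial. Let $\bar D=\E D$. With probability at least $1-4mJe^{-L}$,
\[
\Big|\sqrt{d_{j,u}}-\sqrt{\bar D_j(p^{j,u})}\Big|\le\sqrt{2L}\qquad\text{for all }j\in[m],\ u\in\{0,\dots,J\}.
\]
\end{lemma}

\begin{proof}
Fix $j$, $u$ and a vector $p$ with $p_j=u$. Let $T$ be the set of types that demand $j$ at $p$. Since $\cF_{j,u}$ has a greatest element, $p^{j,u}=p$ holds exactly when $p\in\cF_{j,u}$ and no other $p'\ge p$ lies in $\cF_{j,u}$. This event is determined by the values $D_l(p')$ with $l\ne j$, $p'\ge p$ and $p'_j=u$. By \eqref{eq:S}, a type in $T$ demands $j$ at every such $p'$, so it contributes to none of these values.

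The event $\{p^{j,u}=p\}$ is therefore independent of the number of agents with types in $T$, which is $D_j(p)$. Conditionally on the event, $d_{j,u}$ is a Poisson variable or a sum of independent Bernoulli variables, with mean $\mu=\bar D_j(p)$. By the Chernoff and Bernstein bounds, with conditional probability at least $1-2e^{-L}$,
\[
\mu-\sqrt{2\mu L}\le d_{j,u}\le\mu+\sqrt{2\mu L}+L .
\]
This implies $|\sqrt{d_{j,u}}-\sqrt\mu|\le\sqrt{2L}$. Average over $p$, and take a union bound over the $m(J+1)\le2mJ$ pairs $(j,u)$.
\end{proof}

\subsection{The proof of Theorem~\ref{thm:main}}

The accuracy claims are Lemma~\ref{lem:accuracy}, since $2b+1=E$. Privacy follows from the next lemma.

\begin{lemma}\label{lem:addremove}
Let $P_0$ be the output law of the noisy descent on some market, and let $P_1$ be the law after one agent is added. For every nonempty set $A$ of price vectors,
\[
P_1(A)\le e^{k\lambda}P_0(A)\qquad\text{and}\qquad \log\frac{P_0(A)}{P_1(A)}\le\big(e^{3k\lambda}-1\big)\log\frac2{P_0(A)} .
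\]
\end{lemma}

\begin{proof}
Take $g$ as in Lemma~\ref{lem:russo}, so that $g(0)=P_0(A)$ and $g(1)=P_1(A)$. The function $g$ is positive. Indeed, any given $p$ is the output when the thresholds at $p$ are negative and those above $p$ exceed every possible demand. Integrating $g'\le k\lambda g$ gives the first inequality.

For the second, Jensen's inequality and Proposition~\ref{prop:tail}, applied to $D+tx$, give
\[
\exp\Big(\frac{\E[N\mid\ph\in A]}{3k}\Big)\le\frac{\E\, e^{N/(3k)}}{g(t)}\le\frac2{g(t)} .
\]
Let $h(t)=\log(2/g(t))$. By Lemma~\ref{lem:russo},
\[
h'(t)=-\frac{g'(t)}{g(t)}\le\lambda\,\E[N\mid \ph\in A]\le3k\lambda\,h(t).
\]
Hence $h(1)-h(0)\le(e^{3k\lambda}-1)h(0)$, which is the claim.
\end{proof}

Now let $P$ and $P'$ be the output laws on two neighboring markets, and let $P_0$ be the law on their $n-1$ common agents. Our choice of $\lambda$ gives $3k\lambda\le1$. Therefore $e^{k\lambda}\le2$ and $e^{3k\lambda}-1\le6k\lambda$.

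If $P_0(A)<\delta/2$, the first inequality of the lemma gives $P(A)\le\delta$. Otherwise the two inequalities give
\[
P(A)\le e^{k\lambda}P_0(A)\le e^{k\lambda+6k\lambda\log(4/\delta)}P'(A)\le e^{\eps}P'(A).
\]
This proves Theorem~\ref{thm:main}.\qed

\subsection{The proofs of Theorems~\ref{thm:sample} and~\ref{thm:pure}}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Use the thresholds $\theta_{j,u}=s_j$. If the sample size were Poisson with mean $n$, the type counts would be independent Poisson variables with the same $\bar D$. Such a sample has size exactly $n$ with probability at least $1/(e\sqrt n)$. So for a sample of size $n$, the conclusion of Lemma~\ref{lem:indep} fails with probability at most $4e\sqrt n\,mJe^{-L}\le\beta$. Assume that it holds. The claim about $\ph$ follows from $\ph=p^{j,\ph_j}$.

Let $p$ clear the sample exactly, fix $j$, and put $p'=p^{j,p_j}$. Since $p\in\cF_{j,p_j}$, we have $p'\ge p$. Let $B=\{l:p'_l>p_l\}$, and note that $j\notin B$.

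An agent who chooses nothing at $p$, or chooses a good outside $B$, makes the same choice at $p'$. So the agents who buy in $B$ at $p'$ form a subset of those who buy in $B$ at $p$. On the other hand, each $l\in B$ is content at $p'$ and has a positive price, so $D_l(p')\ge s_l\ge D_l(p)$. The two sets of agents are therefore equal. Nobody moves to $j$, and $D_j(p')=D_j(p)\le s_j$. By \eqref{eq:S} and Lemma~\ref{lem:indep},
\[
\bar D_j(p)\le\bar D_j(p')\le\big(\sqrt{s_j}+\sqrt{2L}\big)^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pure}]
Keep each agent independently with probability $\rho=\eps/3$. Run the noisy descent on the kept agents with $\lambda=1/2$, $b=2L$ and supplies
\[
\tilde s_j=\big(\sqrt{\rho s_j}-\sqrt{2L}\big)_+^2 .
\]

\emph{Privacy.} Let $P$ be the output law, and let $P_0$ be the law when one given agent is deleted from the market. Condition on which other agents are kept, and apply the first inequality of Lemma~\ref{lem:addremove} with $e^{1/2}\le2$. This gives
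\[
(1-\rho)P_0(A)\le P(A)\le(1+\rho)P_0(A).
\]
The laws on two neighbors are thus within a factor $(1+\rho)/(1-\rho)\le e^\eps$ of each other.

\emph{Accuracy.} The kept agents form a fine market. Call its demand $\widetilde D$. Its type counts are independent binomials, and $\E\widetilde D=\rho D$. Apply Lemma~\ref{lem:accuracy} to this market, and apply Lemma~\ref{lem:indep} conditionally on the thresholds. Both conclusions hold with probability at least $1-6mJe^{-L}\ge1-\beta$. By Lemma~\ref{lem:absorb}, we then have
\[
\Big|\sqrt{\widetilde D_j(\ph)}-\sqrt{\rho D_j(\ph)}\Big|\le\sqrt{2L}\qquad\text{for all }j.
\]

If $\tilde s_j>0$, then $\widetilde D_j(\ph)\le\tilde s_j$ gives $D_j(\ph)\le s_j$. If $\tilde s_j=0$, the thresholds of $j$ are negative, so $\ph_j=J$ and $D_j(\ph)=0$.

If $\ph_j>0$, then $\widetilde D_j(\ph)\ge\tilde s_j-4L-1\ge\tilde s_j-5L$. Hence
\[
\sqrt{\rho D_j(\ph)}\ge\sqrt{\tilde s_j}-\sqrt{5L}-\sqrt{2L}\ge\sqrt{\rho s_j}-6\sqrt L .
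\]
It follows that $D_j(\ph)\ge s_j-12\sqrt{s_jL/\rho}\ge s_j-21\sqrt{s_jL/\eps}$.
\end{proof}

\subsection{The lower bound and the welfare guarantee}

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
Let student $1$ have the lowest score. Suppose first that all $s+1$ students want to attend. A matching that is stable within $E$ cannot admit student $1$, because it would then have to admit everyone. So she is admitted with probability at most $\beta$.

Now let $E+2$ of the other students find the school unacceptable. Fewer than $s-E$ students can then enroll, so a matching that is stable within $E$ must admit student $1$. Applying joint privacy $E+2$ times gives
\[
1-\beta\le e^{(E+2)\eps}\beta+\delta\sum_{i=0}^{E+1}e^{i\eps}\le e^{(E+2)\eps}\big(\beta+\delta/\eps\big).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Number the buyers $0,\dots,n-1$ and take $J=n^3$. At level $u$, buyer $i$ faces the charge $c_i(u)=\lfloor(u+i)/n\rfloor/n^2$. She demands the good of smallest index that maximizes $v_{ij}-c_i(p_j)$, provided that the maximum is positive. She is thus a unit-demand agent. All charges equal $1$ at level $J$, and lowering a level by one changes the charge of exactly one buyer. So the market is fine.

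By Theorem~\ref{thm:main} or~\ref{thm:pure}, with probability at least $1-\beta$ the demands at $\ph$ are feasible, and $D_j(\ph)\ge(1-\alpha)s_j$ whenever $\ph_j>0$. Let $y_j=\lfloor\ph_j/n\rfloor/n^2$, so that $y_j\le c_i(\ph_j)\le y_j+1/n^2$ for all $i$. Let $a_i\ge0$ be the value minus the charge of the choice of buyer $i$. Then $v_{ij}\le a_i+y_j+1/n^2$ for all $i$ and $j$, and so
\[
\mathrm{OPT}\le\sum_ia_i+\sum_js_jy_j+\frac1n .
\]
The value of our assignment is at least
\[
\sum_ia_i+\sum_jD_j(\ph)\,y_j\ \ge\ (1-\alpha)\Big(\sum_ia_i+\sum_js_jy_j\Big)\ \ge\ (1-\alpha)\mathrm{OPT}-\frac1n.\qedhere
\]
\end{proof}

\section{Conclusion}

Private stable matching costs $\widetilde\Theta(1/\eps)$ empty seats per school, however long the preference lists are. In unit-demand markets, logarithmic supply also prevents prices that clear a sample from being much over-demanded in the population. Both facts come from holding one price fixed and letting the others settle, which separates a good from the randomness attached to it.

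Two gaps remain. We do not know whether the factor $k$ in Theorem~\ref{thm:main} can be lowered to $\sqrt k$, or whether pure privacy needs the extra factor $1/\alpha$ in Theorem~\ref{thm:pure}. Proposition~\ref{prop:tail} uses only the monotonicity condition \eqref{eq:S} and the bound on bundle size, so it may also be useful for releasing other greatest fixed points.

\end{document}
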